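\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Counterion condensation and long-range voltage in a globally electroneutral electrolyte: derivation from the Gibbs measure at infinite dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The voltage created by immobile charged polymers in a cell is usually computed from the Poisson--Boltzmann equation. This equation neglects correlations between ions, which persist near a highly charged polymer however dilute the solution is. We start instead from the three-dimensional Gibbs measure of charged hard spheres in a uniform dielectric, with any mixture of cations and anions. The immobile macromolecules are thin (filaments, networks or sheets), and are otherwise arbitrary. We take the limit of infinite dilution with the ionic diameters and the local density of fixed charge kept at arbitrary values in units of the Bjerrum length. We prove that the Poisson--Boltzmann equation then gives the exact concentration of free ions of each valence, and the voltage that they experience, with a logarithmic error bound that is uniform in the volume. For smooth filaments in a cell of fixed shape, we deduce the Manning--Oosawa law of counterion condensation, allowing curvature, non-uniform charge, salt and several valences. For a straight rod with monovalent ions, the convergence is uniform in the length of the rod.
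\end{abstract}

\section{Introduction}

Much of the negative charge in a neuronal microdomain sits on proteins and cytoskeletal filaments, which hardly move on the time scale of ionic diffusion. Tricot, Sokolov and Holcman \cite{TSH} modelled this situation by a fixed charged core in a closed, globally neutral cell. They solved the Poisson--Boltzmann (PB) equation and found voltage variations that extend across the cell, even for a small core. In cylindrical geometry without mobile anions, their solutions are those of the classical cell model \cite{FKL,LK}.

A thin core, however, gathers ions at molecular distances from one another, where a mean-field description has no justification. The ions in this layer can be most of the ions in the cell. It is therefore not clear that the computed long-range voltage is that of the underlying ionic system.

The same difficulty lies at the base of polyelectrolyte theory. Let $\xi$ be the number of fixed charges per Bjerrum length of a filament. According to Manning, who credits an observation of Onsager, and to Oosawa \cite{Man69,Oos,Man78}, monovalent counterions condense on the filament when $\xi>1$. At infinite dilution they reduce its charge to exactly $\xi=1$.

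This law is well understood within PB theory \cite{LK,TW}, where it is related to reduced measures for exponential nonlinearities \cite{Vaz,BLOP,BMP}. For discrete ions it is supported by formal expansions \cite{RW}, by simulations \cite{NN,MTT} and by the analysis of a planar logarithmic gas \cite{BO}. Correlations are predicted to cause large deviations at small but positive concentration \cite{Shk}, and the meaning of condensation is still debated \cite{VS}. The rigorous theory of dilute electrolytes \cite{BF,Ken} concerns weakly coupled ions. We know of no earlier proof of the law from the three-dimensional Gibbs measure.

We give such a proof here, as a consequence of a more general fact. At infinite dilution, for hard-sphere ions in a uniform dielectric, PB theory correctly describes the free ions around \emph{any} arrangement of thin immobile macromolecules with bounded local charge density. No weak-coupling assumption is made near the macromolecules. The reason is that correlations change the free energy by a bounded amount per ion, whereas the wells holding the condensed ions have vanishing electrostatic capacity. A bounded amount of energy per ion cannot change the charge stored in them. We thus never need to know the structure of the condensed layer.

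Section~\ref{s:model} defines the model. Section~\ref{s:general} proves the comparison with PB theory (Theorem~\ref{t:pb}). Section~\ref{s:fil} proves the condensation law (Theorem~\ref{t:man}). Section~\ref{s:cyl} treats the cylindrical cell, and Table~\ref{tab} collects explicit cases. Four technical steps are placed in the appendices.

\section{Model of discrete ions with global electroneutrality}\label{s:model}

\subsection{The Gibbs measure in the domain $\Omega$}

The ambient space $X$ is either $\R^3$ or the torus $(\R/L\mathbb Z)^3$ with $L\ge3$. Its Coulomb kernel is $G=1/|x|$ in the first case, and the mean-zero solution of $-\Delta G=4\pi(\delta_0-L^{-3})$ in the second. In both cases $|G-1/|x||\le C$ and $|\nabla G|\le C|x|^{-2}$, uniformly in $L$. Voltages are in units of $kT/e$, and $\ell$ is the Bjerrum length. We fix an arbitrarily large number $A\ge1$ and assume the following.

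\begin{itemize}
\item[(H1)] \emph{Cell.} The set $\Omega\subset X$ is bounded, open and connected. For $x\in\Omega$ and $0<r\le1$, the set $\Omega\cap B(x,r)$ contains a ball of radius $r/A$.
\item[(H2)] \emph{Ions.} There are $N$ hard spheres, with diameters in $[\ell/A,A\ell]$ and integer valences $1\le|z_j|\le A$.
\item[(H3)] \emph{Thin macromolecules.} They occupy a compact set $K\subset\Omega$. For all $x$ and $\ell\le r\le1$, the set $K\cap B(x,r)$ can be covered by $A(r/\ell)^2$ balls of radius $\ell$. Their charge density is $f/\ell$, where $f$ is supported in $K$, may have either sign, and satisfies $|f|\le A\ell^{-2}$.
\item[(H4)] \emph{Global neutrality and dilution.} We have $\ell\sum_jz_j+\int f=0$ and $\ell N+\int|f|\le A|\Omega|$.
\end{itemize}

By (H4), the unit of length is at most of the order of the Debye length. A volume $\ell^3$ contains on average at most $A\ell^2$ ions, so $\ell\to0$ is the limit of infinite dilution. On the macromolecules, the same volume may contain $A$ fixed charges. There is no upper bound on $|\Omega|$.

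A configuration $(x_1,\dots,x_N)\in\Omega^N$ is \emph{admissible} if the spheres overlap neither each other nor $K$. Let $\kappa$ be the uniform probability density on $B(0,\ell/2A)$, and $\kappa_j=\kappa(\cdot-x_j)$. The voltage and the Gibbs measure are
\begin{equation}\label{e:gibbs}
\Phi=G*\Big(f+\ell\sum_jz_j\kappa_j\Big),\qquad
d\PP\propto\one_{\rm admissible}\exp\Big(-\frac{\|\nabla\Phi\|^2}{8\pi\ell}\Big)\,dx_1\cdots dx_N ,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(X)$. By Newton's theorem this is the usual primitive model, with a point charge at the centre of each sphere \cite{Ons}.

Let $n_z$ be $\ell$ times the number of ions of valence $z$, and $\rho_z$ be $\ell$ times their mean number density, so that $\int\rho_z=n_z$. Only valences that are present are considered. We put
\[
\Lambda=\ln(1/\ell).
\]
Unless otherwise stated, the positive constants $c,C$ depend only on $A$, and $\ell$ is small enough in terms of $A$.

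\subsection{Mean-field steady state}

The PB equation with the same fixed charge and the same numbers of ions is
\begin{equation}\label{e:pb}
\phi=G*(f+\sigma)+\text{const},\qquad \sigma=\sum_zz\mu_z,\qquad
\mu_z=n_z\frac{e^{-z\phi}\,\one_\Omega}{\int_\Omega e^{-z\phi}} .
\end{equation}
It ignores all hard cores. As is standard, it has a bounded solution, unique up to the constant, and $(\mu_z)$ minimizes the convex free energy
\begin{equation}\label{e:F}
F(\mu)=\sum_z\int_\Omega\mu_z\ln\mu_z+\frac1{8\pi}\Big\|\nabla G*\Big(f+\sum_zz\mu_z\Big)\Big\|^2
\end{equation}
among densities on $\Omega$ with masses $n_z$.

We choose the constant so that $0$ is a median of $\phi$ on $\Omega$. Then $\mu_z=p_z\one_\Omega$, where $p_z=\zeta_ze^{-z\phi}$ is defined on all of $X$ and $\zeta_z\le2A$. We also write $\mu_z(S)=\int_S\mu_z$. The following bounds are proved in Appendix~\ref{a:mf}.

\begin{lemma}\label{l:mf}
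\begin{itemize}
\item[(a)] For every bounded integrable $g\ge0$ on $\R$, we have $\int_Xg(\phi)|\nabla\phi|^2\le C|\Omega|\int_\R g$.
\item[(b)] On $X$, $p_z+|\Delta\phi|\le C\ell^{-2}$.
\item[(c)] For $\ell\le r\le1/2$, $\ell^{-1}\sum_z\mu_z(B(x,r))\le C(r/\ell)^{5/2}$.
\item[(d)] If $p_z(x)\ge\ell$ for some $z$, the oscillation of $\phi$ on $B(x,\ell)$ is at most $C\Lambda^{1/2}$.
\end{itemize}
\end{lemma}

We call
\[
\Omega_{\rm f}=\Big\{x\in\Omega:\ \sum_z\mu_z(x)\le\ell^{-1/16}\Big\}
\]
the \emph{free region}. It fills almost all of the cell, since $|\Omega\setminus\Omega_{\rm f}|\le A\ell^{1/16}|\Omega|$. Its complement may nevertheless hold most of the ions.

\section{Voltage and concentrations around arbitrary thin macromolecules}\label{s:general}

\begin{theorem}\label{t:pb}
There are $\ell_0,C>0$, depending only on $A$, such that under (H1)--(H4), for $\ell\le\ell_0$ and every valence $z$,
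\begin{align}
\frac1{|\Omega|}\int_{\Omega_{\rm f}}|\rho_z-\mu_z|&\le C\Lambda^{-1/4},\label{e:T1}\\
\frac1{|\Omega|}\,\E\inf_{a\in\R}\int_{\Omega_{\rm f}}\min\big(1,|\Phi-\phi-a|\big)\,\mu_z&\le C\Lambda^{-1/4}.\label{e:T2}
\end{align}
If in addition $\operatorname{diam}\Omega\le A$, and $L\le A$ in the periodic case, then
\begin{equation}\label{e:T3}
\E\inf_{a\in\R}\int_\Omega|\Phi-\phi-a|\le C\Lambda^{-1/4}.
\end{equation}
\end{theorem}

The first two bounds do not depend on the volume, so the thermodynamic limit may be taken before the limit of infinite dilution. Since $\rho_z$ and $\mu_z$ have equal masses, \eqref{e:T1} also determines the number of ions of each valence outside the free region.

\subsection{Entropy and energy of the fluctuations}

Let $\QQ$ be the law of independent ions with densities $\mu_{z_j}/n_{z_j}$, and let $H$ denote relative entropy. Up to a constant, $\Phi-\phi$ equals
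\[
\psi=G*\Big(\ell\sum_jz_j\kappa_j-\sigma\Big).
\]

\begin{lemma}\label{l:energy}
We have $\ell H(\PP|\QQ)+\E\|\nabla\psi\|^2\le C|\Omega|$.
\end{lemma}

\begin{proof}
We expand the energy around the mean-field state, as is customary for Coulomb gases \cite{AS}. This gives
\[
\frac{d\PP}{d\QQ}\propto\one_{\rm admissible}
\exp\Big(-\frac{\|\nabla\psi\|^2}{8\pi\ell}-\sum_jz_j(\kappa*\phi-\phi)(x_j)\Big).
\]
Since $\kappa$ is radial, $|\kappa*\phi-\phi|\le C\ell^2\sup|\Delta\phi|\le C$. For any law $\PP'$ on admissible configurations, the Gibbs variational principle therefore yields
\[
\ell H(\PP|\QQ)+\frac{\E\|\nabla\psi\|^2}{8\pi}\le
\ell H(\PP'|\QQ)+\frac{\E'\|\nabla\psi\|^2}{8\pi}+C\ell N .
\]
Appendix~\ref{a:trial} constructs a law $\PP'$ for which the right side is at most $C|\Omega|$.
\end{proof}

The bound is of order one per ion, so it does not by itself make $\psi$ small. As in the entropy method of \cite{GPV}, it does show that few ions lie in sets of small $\mu_z$-measure.

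\begin{lemma}\label{l:rare}
Let $\J$ be a set of labels, possibly empty, chosen independently of the configuration. Let the sets $S_z\subset X$ depend only on $\J$ and $(x_k)_{k\in\J}$. For $t>0$,
\[
\ell\,\E\sum_{j\notin\J}\one\{x_j\in S_{z_j}\}\le\frac1t\Big(C|\Omega|+e^t\,\E\sum_z\mu_z(S_z)\Big).
\]
In particular, the left side is at most $C|\Omega|/\Lambda$ if $\E\sum_z\mu_z(S_z)\le C\ell^c|\Omega|$.
\end{lemma}

\begin{proof}
Condition on $\J$ and $(x_k)_{k\in\J}$, and call the count $Y$. By the chain rule, the conditional relative entropy has mean at most $H(\PP|\QQ)$. Under the product law, $\ln\E_\QQ e^{tY}\le e^t\ell^{-1}\sum_z\mu_z(S_z)$. Apply the entropy inequality $t\,\E Y\le H+\ln\E_\QQ e^{tY}$ and average. For the last assertion take $t=c\Lambda$.
\end{proof}

\subsection{The number of ions stored in the wells}

For random variables, we write $Y\approx Y'$ if $\E|Y-Y'|\le C|\Omega|\Lambda^{-1/2}$. Put $\delta=\ell^{1/2}$.

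Suppose that $h:\R\to[0,1]$ is Lipschitz, that $|h'|\le C/\Lambda$, and that $h'$ vanishes outside a set of length $C\Lambda$. Lemma~\ref{l:mf}(a) gives the capacity estimate
\begin{equation}\label{e:cap}
\|\nabla h(\phi)\|^2\le C|\Omega|/\Lambda .
\end{equation}
Let $b$ be a possibly random function with $|b|\le1$, $|\nabla b|\le C/\delta$ and $\nabla b\in L^2$. Then
\begin{equation}\label{e:gauss}
\frac1{4\pi}\int\nabla\psi\cdot\nabla\big(h(\phi)b\big)\approx
\ell\sum_jz_j\,h(\phi(x_j))\,b(x_j)-\int h(\phi)\,b\,\sigma .
\end{equation}
Indeed, Poisson's equation gives equality if the value at $x_j$ is replaced by the average against $\kappa_j$. When $\mu_{z_j}(x_j)\ge\ell$, the value and the average differ by at most $C\Lambda^{-1/2}+C\ell/\delta$, by Lemma~\ref{l:mf}(d). The other ions are controlled by Lemma~\ref{l:rare} with $S_z=\{\mu_z<\ell\}$.

\begin{lemma}\label{l:wells}
There are functions $h_-,h_+$ as above, vanishing on $[0,\infty)$ and $(-\infty,0]$ respectively, such that $\chi=1-h_-(\phi)-h_+(\phi)$ has the following properties. It equals $1$ on $\Omega_{\rm f}$. Wherever $\chi>0$, we have $\sum_z\mu_z\le\ell^{-1/8}$. Finally, for every $z$,
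\begin{equation}\label{e:mass}
M_z:=\ell\sum_{z_j=z}\chi(x_j)\ \approx\ \overline M_z:=\int\chi\mu_z .
\end{equation}
\end{lemma}

\begin{proof}
The function $P(t)=\sum_z\zeta_ze^{-zt}$ is convex, with $P(0)\le C$ and $|(\ln P)'|\le A$. Thus $\{P\le\ell^{-1/16}\}$ is an interval with endpoints $t_-<0<t_+$. Moreover $P\le\ell^{-1/8}$ within distance $T=\Lambda/(16A)$ of this interval. If $t_-=-\infty$, take $h_-=0$. Otherwise put $\tau=T/(4A+2)$, $m=e^{-\tau/3}|\Omega|$, and
\[
s_z^-=\inf\{t:\mu_z(\phi\le t)>m\},\qquad s_z^+=\sup\{t:\mu_z(\phi\ge t)>m\}.
\]
There are at most $4A$ such numbers. Choose an interval $[s,s+\tau]\subset[t_--T,t_-]$ containing none of them. Let $h_-$ equal $1$ to its left and $0$ to its right, and be affine on it. Set
\[
D_z=\ell\sum_{z_j=z}h_-(\phi(x_j))-\int h_-(\phi)\mu_z .
\]

If $s_z^->s+\tau$, then $h_-(\phi)$ vanishes outside a set of $\mu_z$-measure at most $m$. Hence $D_z\approx0$ by Lemma~\ref{l:rare}. If $s_z^+<s$, the same argument applies to $1-h_-(\phi)$. It again gives $D_z\approx0$, because the number of ions is fixed.

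For any other valence, both $\mu_z(\phi\le s)$ and $\mu_z(\phi\ge s+\tau)$ exceed $m$. If this held for two valences $z'<z$, the Boltzmann form of the densities would give
\[
m^2<\mu_{z'}(\phi\le s)\,\mu_z(\phi\ge s+\tau)
\le e^{-\tau}\mu_z(\phi\le s)\,\mu_{z'}(\phi\ge s+\tau)\le A^2e^{-\tau}|\Omega|^2 .
\]
This is false for small $\ell$, so at most one valence remains.

By \eqref{e:gauss} with $b=1$, \eqref{e:cap} and Lemma~\ref{l:energy}, we have $\sum_zzD_z\approx0$. Thus $D_z\approx0$ for the remaining valence too. The function $h_+$ is constructed symmetrically in $[t_+,t_++T]$, and \eqref{e:mass} follows.
\end{proof}

\subsection{A monotonicity inequality for the free ions}

The PB equation has a unique solution because its nonlinearity is monotone. We now obtain a version of this monotonicity for the Gibbs measure.

Let $\psi_j=\psi-\ell z_jG*\kappa_j$, which does not depend on $x_j$. By \eqref{e:gibbs} and Newton's theorem, the conditional density of $x_j$ given the other ions is proportional to
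\begin{equation}\label{e:cond}
\one\{y\text{ is admissible for ion }j\}\ \mu_{z_j}(y)\,e^{-z_j\psi_j(y)} .
\end{equation}

\paragraph{Regular positions.}
Let $o[v](y)$ be the mean of $|v-v(y)|$ over $B(y,2\delta)$. It is subadditive in $v$, and $\|o[v]\|\le2\delta\|\nabla v\|$. With $\eps=\ell^{1/8}$, define
\[
U_j=\{y\text{ admissible for ion }j:\ o[\psi_j](y)\le2\eps\}.
\]
This set depends only on the other ions.

By (H1), $\Omega$ is covered by $C|\Omega|$ unit balls. By (H2)--(H4), the inadmissible positions in $\Omega$ then have volume at most $C\ell|\Omega|$. Also $\|\nabla G*\kappa\|^2\le C/\ell$, so $\|\nabla\psi_j\|^2\le2\|\nabla\psi\|^2+C\ell$. Since $\chi\mu_z\le\ell^{-1/8}$ and $\delta^2/\eps^2=\ell^{3/4}$, we obtain for all $j$ and $z$
\begin{equation}\label{e:bad1}
\int_{\Omega\setminus U_j}\chi\mu_z\le Y:=C\ell^{5/8}\big(\|\nabla\psi\|^2+|\Omega|\big),\qquad Y\approx0 .
\end{equation}

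We also need to know that the ions themselves are at regular positions:
\begin{equation}\label{e:bad2}
\ell\sum_j\chi(x_j)\one\{x_j\notin U_j\}\approx0 .
\end{equation}
To prove this, put each label in $\J$ independently with probability $1/2$, and set
\[
\psi^\J=\ell\sum_{k\in\J}z_kG*\kappa_k-\tfrac12G*\sigma
=\tfrac12\psi+\tfrac\ell2\sum_k\pm z_kG*\kappa_k .
\]
The signs are independent, so $\E\|\nabla\psi^\J\|^2\le\E\|\nabla\psi\|^2+C\ell N\le C|\Omega|$. Hence the set $S=\{\chi>0,\ o[\psi^\J]>\eps\}$ satisfies $\E\mu_z(S)\le C\ell^{5/8}|\Omega|$. Lemma~\ref{l:rare} gives
\[
\ell\,\E\sum_{j\notin\J}\one\{x_j\in S\}\le C|\Omega|/\Lambda .
\]
Given that $j\notin\J$, the set $\J$ and the complement $\J'$ of $\J\cup\{j\}$ have the same law, and $\psi_j=\psi^\J+\psi^{\J'}$. Therefore, in any configuration with $\chi(x_j)>0$ and $o[\psi_j](x_j)>2\eps$, the event $\{j\notin\J,\ x_j\in S\}$ has probability at least $1/4$. This proves \eqref{e:bad2}.

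Define the weights $w_j=\ell\chi(x_j)\one\{x_j\in U_j\}$ and the probability measures $\bar\nu_z=\chi\mu_z/\overline M_z$. Let $\nu_j$ be $\bar\nu_{z_j}$ conditioned on $U_j$, and let $\lambda_j$ be the probability measure proportional to $e^{-z_j\psi_j}\nu_j$. When the conditioning is undefined, $w_j=0$ almost surely and the corresponding terms are omitted. By \eqref{e:cond}, every bounded function $g$ determined by the ions other than $j$ satisfies
\begin{equation}\label{e:resample}
\E[w_j\,g(x_j)]=\E[w_j\,\lambda_j(g)] .
\end{equation}

Put $e_z=\eps+\min(1,Y/\overline M_z)$, and note that $M_z\min(1,Y/\overline M_z)\le Y+|M_z-\overline M_z|$. Relations \eqref{e:mass}, \eqref{e:bad1} and \eqref{e:bad2} then give
\begin{equation}\label{e:weights}
|\nu_j-\bar\nu_{z_j}|_{\rm TV}\le2e_{z_j},\qquad
\sum_{z_j=z}w_j\approx\overline M_z,\qquad \sum_jw_je_{z_j}\approx0 .
\end{equation}

\paragraph{The test function.}
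Let $\eta$ be a standard radial mollifier of radius $\delta$. Put $u=\eta*\psi$ and $u_j=\eta*\psi_j$, so that $\sup|u-u_j|\le C\ell/\delta=C\delta$. Fix any deterministic probability measure $\varpi$ on $\Omega$, and let $a(v)$ be the smallest median of $v$ under $\varpi$. Then $|a(u)-a(u_j)|\le C\delta$. With $\beta(t)=\max(-1,\min(t,1))$, define
\[
B=\beta(u-a(u)),\qquad b=\eta*B,\qquad b_j=\beta(\psi_j-a(u_j)).
\]
The kernels $\eta$ and $\eta*\eta$ are bounded by $C\delta^{-3}$ and supported in $B(0,2\delta)$. Hence
\begin{equation}\label{e:close}
|B-b_j|+|b-b_j|\le C\delta+C\,o[\psi_j]\le C\eps\quad\text{on }U_j .
\end{equation}

The function $b_j$ is determined by the other ions and is nondecreasing in $\psi_j$. Chebyshev's covariance inequality therefore gives
\[
\Delta_j:=z_j\big(\nu_j(b_j)-\lambda_j(b_j)\big)\ge0 .
\]
Using \eqref{e:bad2}--\eqref{e:close}, we find, up to errors $O(|\Omega|\Lambda^{-1/2})$,
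\begin{equation}\label{e:rhs}
\begin{aligned}
\E\,\ell\sum_jz_j\chi(x_j)b(x_j)&=\E\sum_jw_jz_j\lambda_j(b_j)\\
&=\E\sum_jw_jz_j\bar\nu_{z_j}(b)-\E\sum_jw_j\Delta_j
=\E\int\chi b\,\sigma-\E\sum_jw_j\Delta_j .
\end{aligned}
\end{equation}

For the left side of \eqref{e:gauss} we use a commutator identity, as in \cite{DL}:
\[
\nabla(\chi b)-\eta*(\chi\nabla B)=b\nabla\chi+\eta*(B\nabla\chi)
+\int\nabla\eta(y)\big(\chi-\chi(\cdot-y)\big)B(\cdot-y)\,dy .
\]
Since $|B|\le1$, the right side has $L^2$ norm at most $C\|\nabla\chi\|$. Moreover
\[
\int\nabla\psi\cdot\eta*(\chi\nabla B)=\int\chi\nabla u\cdot\nabla B=\int\chi|\nabla B|^2 .
\]
By \eqref{e:cap} and Lemma~\ref{l:energy}, $\|\nabla\psi\|\,\|\nabla\chi\|\approx0$. Taking $h(\phi)=\chi$ in \eqref{e:gauss} and using \eqref{e:rhs}, we conclude that
\begin{equation}\label{e:main}
\E\int\chi|\nabla B|^2+\E\sum_jw_j\Delta_j\le C|\Omega|\Lambda^{-1/2}.
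\end{equation}
Every term on the left is nonnegative, and $C$ does not depend on $\varpi$.

\subsection{Proof of Theorem~\ref{t:pb}}

Fix $z$ and take $\varpi=\bar\nu_z$. For the ions of valence $z$, Appendix~\ref{a:tilt} gives
\begin{equation}\label{e:tilt}
\operatorname{Var}_{\nu_j}(b_j)\le C\Delta_j,\qquad
|\lambda_j-\nu_j|_{\rm TV}\le C\big(\Delta_j+\nu_j(|b_j|)\big).
\end{equation}
The function $B$ has median zero under $\bar\nu_z$, so $\bar\nu_z(B^2)\le2\operatorname{Var}_{\bar\nu_z}(B)$. By \eqref{e:weights} and \eqref{e:close},
\[
\bar\nu_z(B^2)+\nu_j(b_j^2)\le C(\Delta_j+e_z).
\]
Multiply by $w_j$, sum over these ions, and use \eqref{e:weights} and \eqref{e:main}:
\begin{equation}\label{e:squares}
\E\int B^2\chi\mu_z+\E\sum_{z_j=z}w_j\nu_j(b_j^2)\le C|\Omega|\Lambda^{-1/2}.
\end{equation}
We have $\min(1,|\psi-a(u)|)\le|B|+|\psi-u|$, with $\|\psi-u\|\le\delta\|\nabla\psi\|$ and $\chi\mu_z\le\ell^{-1/8}$. The Cauchy--Schwarz inequality now gives \eqref{e:T2}.

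Likewise, \eqref{e:weights} and \eqref{e:main}--\eqref{e:squares} give
\[
\E\sum_{z_j=z}w_j|\lambda_j-\bar\nu_z|_{\rm TV}\le C|\Omega|\Lambda^{-1/4}.
\]
For any deterministic $g$ with $|g|\le1$, relations \eqref{e:bad2}--\eqref{e:weights} then show that $|\int g\chi(\rho_z-\mu_z)|\le C|\Omega|\Lambda^{-1/4}$. The choice $g=\operatorname{sign}(\rho_z-\mu_z)$ gives \eqref{e:T1}.

For \eqref{e:T3}, let $\varpi$ be uniform on $\Omega$. We use Poincar\'e's inequality on a ball containing $\Omega$, or on the torus. Each of $h_\pm(\phi)$ vanishes on half of $\Omega$, so \eqref{e:cap} gives $\int_\Omega(1-\chi)^2\le C/\Lambda$. By \eqref{e:cap} and \eqref{e:main}, $\E\|\nabla(\chi B)\|^2\le C\Lambda^{-1/2}$. Hence $\E\operatorname{Var}_\varpi(B)\le C\Lambda^{-1/2}$, and since $B$ has median zero,
\[
\E\int_\Omega B^2\le C\Lambda^{-1/2}.
\]
Lemma~\ref{l:energy} gives $\E\int_\Omega|u-a(u)|^2\le C$, and $|u-a(u)|\le|B|\,(1+|u-a(u)|)$. The Cauchy--Schwarz inequality and $\|\psi-u\|\le\delta\|\nabla\psi\|$ complete the proof.\qed

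\section{Condensation on curved filaments}\label{s:fil}

We now fix $X$ and $\Omega$. Let $\gamma\subset\Omega$ be a finite union of disjoint, smooth, compact, embedded arcs or loops, with arclength $ds$. Let $\xi\ge0$ be a Lipschitz function on $\gamma$, and fix the $n_z$ so that $\sum_zzn_z=\int_\gamma\xi\,ds>0$. We let $\ell\to0$ through values for which the $n_z/\ell$ are integers. Besides (H1)--(H4), we assume:
\begin{itemize}
\item[(H5)] The set $K$ lies within distance $A\ell$ of $\gamma$, and $-f\,dx$ is obtained from $\xi\,ds$ by moving each element of charge a distance at most $A\ell$.
\end{itemize}
This includes uniformly charged tubes, chains of charged beads and helical charge patterns. In this section constants may also depend on the fixed data.

Let $z_{\max}$ be the largest valence. Define $q_*\in[1/z_{\max},1]$ by
\begin{equation}\label{e:level}
\sum_{zq_*>1}zn_z\ \le\ \int_\gamma(\xi-q_*)_+\,ds\ \le\ \sum_{zq_*\ge1}zn_z .
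\end{equation}
The middle term is continuous in $q_*$, and strictly decreasing while positive. The outer terms are the one-sided limits of a nondecreasing step function, which leaves $0$ at $1/z_{\max}$ and reaches at least $\int\xi\,ds$ at $1$. So $q_*$ exists and is unique.

Set $\theta_z=n_z$ if $zq_*>1$, and $\theta_z=0$ if $zq_*<1$. If $zq_*=1$ for some valence, choose $\theta_z\in[0,n_z]$ so that the first relation below holds; otherwise it holds automatically. The second relation defines $q$:
\begin{equation}\label{e:theta}
\sum_zz\theta_z=\int_\gamma(\xi-q_*)_+\,ds,\qquad q=\min(\xi,q_*).
\end{equation}

\begin{theorem}\label{t:man}
Assume (H1)--(H5), with the data above fixed. Up to a constant, there is a unique $\phi_0$ with $\nabla(\phi_0+G*(q\,ds))\in L^2$ that solves
\begin{equation}\label{e:limit}
\phi_0=G*\Big(\sum_zzc_z-q\,ds\Big)+{\rm const},\qquad
c_z=(n_z-\theta_z)\frac{e^{-z\phi_0}\one_\Omega}{\int_\Omega e^{-z\phi_0}} .
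\end{equation}
Here $c_z=0$ if $\theta_z=n_z$, and the integral is finite otherwise. As $\ell\to0$:
\begin{itemize}
\item[(i)] $\E\inf_a\int_\Omega|\Phi-\phi_0-a|\to0$.
\item[(ii)] For every $r_1>0$, $\rho_z\to c_z$ in $L^1(\{\dist(\cdot,\gamma)>r_1\})$. Thus the fraction $\theta_z/n_z$ of the ions of valence $z$ condenses on $\gamma$.
\item[(iii)] For every $g\in C_c^\infty(\Omega)$, with convergence in $L^1(\PP)$,
\[
\ell\sum_jz_jg(x_j)\to\int g\sum_zzc_z+\int_\gamma g\,(\xi-q_*)_+\,ds .
\]
\end{itemize}
\end{theorem}

In words, condensation cuts the line charge off at one level $q_*$, common to all the filaments, and uses the highest valences first. The level depends neither on the curvature nor on the ionic diameters. If all cations have valence $z$, then $q_*=1/z$, whatever the amount of salt. This is the Manning--Oosawa law.

\subsection{Matching bounds for the free energy}

Write $r=\dist(\cdot,\gamma)$. For a Lipschitz function $k$ on $\gamma$, put $k_\ell=\kappa*(k\,ds)$. Appendix~\ref{a:line} shows that
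\begin{equation}\label{e:line}
\begin{gathered}
\int k_\ell\,G*k'_\ell=2\Lambda\int_\gamma kk'\,ds+O(1),\qquad |G*(f+\xi_\ell)|\le C,\\
-C\le G*q_\ell\le2q_*\ln\frac1{r+\ell}+C\quad\text{on }\Omega .
\end{gathered}
\end{equation}

For an upper bound on \eqref{e:F}, distribute the mass $\theta_z$ proportionally to $(\xi-q)_\ell\le C\ell^{-2}$, and the mass $n_z-\theta_z$ uniformly in $\Omega$. By \eqref{e:theta}, the total charge is then $-q_\ell$ plus a charge with bounded total variation and bounded potential. Hence the minimizer satisfies
\begin{equation}\label{e:upper}
F(\mu)\le2\Lambda\sum_z\theta_z+\Lambda\int_\gamma q^2\,ds+C .
\end{equation}

For the lower bound we use the comparison voltage
\[
v=-G*q_\ell+\omega,\qquad \omega=2\ln\big(1+\min(t,\Lambda-t)_+\big),\qquad t=\ln(1/r).
\]
The term $\omega$ removes a logarithmic divergence at the critical valence. It is bounded on $\{r\le A\ell\}$. For $t\ge0$ we have $|\{r\le e^{-t}\}|\le Ce^{-2t}$. Summing over shells of unit width in $t$ gives $\int\omega+\|\nabla\omega\|^2\le C$.

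On $\Omega$, we have $e^{-zv}\le C(r+\ell)^{-2zq_*}e^{-\omega}$ for $z>0$, and $e^{-zv}\le C(1+t_+)^{2|z|}$ for $z<0$. The same summation gives
\begin{equation}\label{e:Z}
Z_z:=\int_\Omega e^{-zv}\le Ce^{2(zq_*-1)_+\Lambda}.
\end{equation}

Let $H_z\ge0$ be the relative entropy of $\mu_z$ with respect to $n_ze^{-zv}\one_\Omega/Z_z$. Completing the square in \eqref{e:F} gives
\[
F(\mu)=\sum_z\Big(H_z+n_z\ln\frac{n_z}{Z_z}\Big)+\frac{\|\nabla(\phi-v)\|^2}{8\pi}+\int fv-\frac{\|\nabla v\|^2}{8\pi}.
\]
By \eqref{e:line}, the last two terms sum to $\Lambda\int_\gamma(2\xi q-q^2)\,ds+O(1)$. By \eqref{e:theta},
\[
\int_\gamma(\xi-q)q\,ds-\sum_z\theta_z=\sum_z\theta_z(zq_*-1)=\sum_zn_z(zq_*-1)_+ .
\]
Comparison with \eqref{e:upper} therefore yields
\begin{equation}\label{e:excess}
\sum_zH_z+\frac{\|\nabla(\phi-v)\|^2}{8\pi}+\sum_zn_z\big(2(zq_*-1)_+\Lambda-\ln Z_z\big)\le C .
\end{equation}
Each term is bounded below, the last ones by \eqref{e:Z}. Hence each term is bounded.

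\subsection{Proof of Theorem~\ref{t:man}}

By \eqref{e:excess}, the densities $e^{-zv}/Z_z$ are bounded away from $\gamma$, uniformly in $\ell$. They tend to zero there if $zq_*>1$, and they are uniformly integrable on all of $\Omega$ if $zq_*<1$. Since $H_z\le C$, any sequence of sets whose mass tends to zero for these densities also has vanishing $\mu_z$-mass. Thus $\mu_z$ is uniformly integrable away from $\gamma$. It concentrates entirely on $\gamma$ if $zq_*>1$, and not at all if $zq_*<1$.

The charges $f+\sigma$ are bounded in $L^1$, so the functions $\phi$ are precompact in $L^1_{\rm loc}$. Along a subsequence, $\phi\to\phi_0$ in $L^1_{\rm loc}$ and almost everywhere, the $\zeta_z$ converge, and
\[
\mu_z\rightharpoonup c_z\,dx+\tau_z .
\]
Here $c_z$ is a multiple of $e^{-z\phi_0}\one_\Omega$ and $\tau_z$ is a measure on $\gamma$. By Vitali's theorem the convergence holds in $L^1$ away from $\gamma$.

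By \eqref{e:excess}, $\phi_0+G*(q\,ds)$ has a square-integrable gradient. Its Laplacian is a locally integrable function plus the measure $-4\pi(\sum_zz\tau_z-(\xi-q)\,ds)$. Consider cutoffs equal to $1$ for $r\le d^2$, equal to $0$ for $r\ge d$, and affine in $\ln r$ in between. Their Dirichlet integrals tend to zero as $d\to0$. Testing against their products with smooth functions gives
\begin{equation}\label{e:tau}
\sum_zz\tau_z=(\xi-q_*)_+\,ds .
\end{equation}
We already know that $\tau_z(\gamma)=\theta_z$ when $zq_*\ne1$. Relations \eqref{e:theta} and \eqref{e:tau} give the same for the remaining valence. Hence $\phi_0$ solves \eqref{e:limit}.

Let $y$ be the difference of two solutions, with densities $c_z$ and $c_z'$. These densities have equal masses, and $c_z$ is proportional to $e^{-zy}c'_z$. Chebyshev's inequality gives
\[
\int\frac{|\nabla y|^2}{1+y^2}=4\pi\sum_zz\int(c_z-c_z')\arctan y\le0 .
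\]
So the solution is unique up to a constant, and all subsequences have the same limit.

Statement (i) now follows from \eqref{e:T3}. For (ii), the set $\{r>r_1\}\cap(\Omega\setminus\Omega_{\rm f})$ has vanishing volume, hence vanishing $\mu_z$-mass. By Lemma~\ref{l:rare} it also has vanishing $\rho_z$-mass. On $\Omega_{\rm f}$ we apply \eqref{e:T1}. For (iii), Poisson's equation gives
\[
\ell\sum_jz_jg(x_j)=\int g\sigma-\frac1{4\pi}\int\psi\,\Delta g+O(\ell),
\]
and we conclude by \eqref{e:T3} and \eqref{e:tau}.\qed

\section{Explicit expressions in cylindrical geometry}\label{s:cyl}

Let $X$ be the torus, and let $r$ be the distance to a coordinate axis. Take $\Omega=\{r<1\}$ and the rod $K=\{r\le r_0\ell\}$, with $f=-\xi\one_K/(\pi r_0^2\ell^2)$. The constants $r_0,\xi>0$ are arbitrary. The ions are monovalent and satisfy (H2). Their amounts are $n_{\pm1}=Ln^\pm$, with $n^-\ge0$ and $n^+=n^-+\xi$ fixed.

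\begin{corollary}\label{c:rod}
In this geometry, as $\ell\to0$ and uniformly in the length $L\ge3$,
\[
\frac1L\int_{\{r>r_1\}}|\rho_{\pm1}-c_{\pm1}|\to0,\qquad
\frac1L\,\E\inf_a\int_\Omega\min\big(1,|\Phi-\phi_0-a|\big)\to0
\]
for every $r_1>0$. The limit is radial and independent of $L$. It satisfies $4\pi c_1=Je^{-\phi_0}$, $4\pi c_{-1}=Ie^{\phi_0}$ and
\begin{equation}\label{e:ode}
\phi_0''+\frac{\phi_0'}r=Ie^{\phi_0}-Je^{-\phi_0},\qquad
\phi_0(1)=\phi_0'(1)=0,\qquad\lim_{r\to0}r\phi_0'=2\min(\xi,1).
\end{equation}
The masses of $c_1$ and $c_{-1}$ per unit length are $n^-+\min(\xi,1)$ and $n^-$.
\end{corollary}

\begin{proof}
The PB solution is radial, constant outside $\Omega$, and independent of $L$. The mean-field part of Section~\ref{s:fil} does not use the integrality of $n_z/\ell$. Applied with $L=3$, it gives the limit of this solution, with $q_*=1$. Gauss's law turns \eqref{e:limit} into \eqref{e:ode}.

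Hypotheses (H1)--(H4) hold with $A$ independent of $L$. Thus \eqref{e:T1} and Lemma~\ref{l:rare} give the first limit, as in the proof of (ii). The second follows from \eqref{e:T2} with $z=1$, because $\mu_1\to c_1>0$ in measure on the cross-section.
\end{proof}

Equation \eqref{e:ode} is the cylindrical equation of \cite{TSH} with a core of zero radius. Without anions, $I=0$ and its solutions are explicit \cite{FKL,TSH}. Those with $J>2$ become singular at a positive radius. The condition at $r=0$ selects $J=2q(2-q)$, with $q=\min(\xi,1)$, and gives
\[
\phi_0(r)=
\begin{cases}
2\ln\dfrac{(2-\xi)r^{\xi}-\xi r^{2-\xi}}{2(1-\xi)},&\xi<1,\\[8pt]
2\ln\big(r(1-\ln r)\big),&\xi\ge1 .
\end{cases}
\]
The borderline solution $J=2$ of \cite{TSH} is thus the limiting voltage of the ionic system for every $\xi\ge1$. The ratio of the limiting concentration at the cell wall to the mean concentration $\xi/\pi$ is
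\[
\frac{c_1(1)}{\xi/\pi}=
\begin{cases}1-\xi/2,&\xi\le1,\\ 1/(2\xi),&\xi\ge1 .\end{cases}
\]
This ratio is the osmotic coefficient of the cell model, and these are Manning's limiting values \cite{LK,Man69}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|}
\hline
Cations & Conditions & Residual charge $q$ & Condensed charge\\ \hline
valence $z$ & $\xi\le1/z$ & $\xi$ & none\\
 & $\xi>1/z$ & $1/z$ & $\xi-1/z$\\ \hline
valences $1,2$ & $\xi\le1/2$ & $\xi$ & none\\
 & $\xi-2d\le1/2<\xi$ & $1/2$ & $\xi-1/2$, divalent\\
 & $1/2<\xi-2d\le1$ & $\xi-2d$ & $2d$, divalent\\
 & $\xi-2d>1$ & $1$ & $\xi-1$, both valences\\ \hline
\end{tabular}
\caption{Cases of Theorem~\ref{t:man} for constant $\xi$, with any anions. Charges are per Bjerrum length of filament, and $d=n_2/{\rm length}(\gamma)$.}\label{tab}
\end{table}

\section{Discussion and concluding remarks}

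Around thin macromolecules in a dilute cell, the long-range voltage found from the PB equation is a property of the ionic system itself. For filaments its amplitude saturates. In the salt-free cylinder, adding fixed charge beyond $\xi=1$, together with its monovalent counterions, leaves the limiting voltage unchanged. Multivalent cations such as calcium can lower the saturation level, according to \eqref{e:level}.

These are limiting laws. The error in Theorem~\ref{t:pb} decays only logarithmically, and its constant depends on the microscopic parameters. This is compatible with the deviations predicted for multivalent ions \cite{Shk}, and with the smooth crossover found at finite salt concentration \cite{VS}. At physiological concentration the Debye and Bjerrum lengths are comparable, and our bounds give no quantitative information.

We make no claim about the structure of the condensed layer, about how ions of equal valence share it, or about the microscopic contact density at the wall. The hypotheses exclude thick impenetrable charged cores, dielectric contrasts and motion of the macromolecules.

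\section{Appendices}

\subsection{Bounds on the mean-field solution}\label{a:mf}

We prove Lemma~\ref{l:mf}. In $\R^3$, neutrality gives $\nabla\phi=O(|x|^{-3})$, so bounded test functions produce no term at infinity.

(a) Test $-\Delta\phi=4\pi(f+\sigma)$ with $\int_{-\infty}^\phi g$, and use $\int|f+\sigma|\le C|\Omega|$. This is the classical truncation estimate for $L^1$ data \cite{B6}.

(b) Write $\sigma=S(\phi)\one_\Omega$, where $S(t)=\sum_zz\zeta_ze^{-zt}$ is decreasing, and put $p=\sum_zp_z$. Where $\phi\le0$ each anion has $p_z\le2A$, and where $\phi\ge0$ each cation does. Therefore
\begin{equation}\label{e:pS}
p\le S(\phi)+C\ \text{ on }\{\phi\le0\},\qquad p\le-S(\phi)+C\ \text{ on }\{\phi\ge0\}.
\end{equation}
If there are no cations, then $p\le C$ on $\{\phi\le0\}$. Otherwise choose $t<0$ with $S(t)=A\ell^{-2}$. Since $f+\sigma\ge0$ on $\{\phi<t\}$,
\[
\|\nabla(t-\phi)_+\|^2=-4\pi\int(t-\phi)_+(f+\sigma)\le0 .
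\]
As $\phi$ has median zero, it follows that $\phi\ge t$ on $X$. Hence $p\le C\ell^{-2}$ on $\{\phi\le0\}$. The set $\{\phi\ge0\}$ is treated symmetrically, and the bound on $\Delta\phi$ follows.

(c) The function $p$ is a convex function of $\phi$ with derivative $-S$, and $f$ is supported in $\Omega$. Thus
\[
\Delta p\ge4\pi(\sigma^2+\sigma f)\ge2\pi(\sigma^2-f^2).
\]
Integrate against a smooth cutoff of $B(x,r)$ supported in $B(x,2r)$. Since $|K\cap B(x,2r)|\le C\ell r^2$, we get
\[
\int_{B(x,r)}\sigma^2\le Cr^2\ell^{-3}+Cr\ell^{-2}\le Cr^2\ell^{-3}.
\]
By \eqref{e:pS} and the Cauchy--Schwarz inequality, $\sum_z\mu_z(B(x,r))\le Cr^{5/2}\ell^{-3/2}+Cr^3$. This implies (c).

(d) By (b), the function $y=\ln(C\ell^{-2}/p_z)$ is nonnegative and satisfies $|\Delta y|\le C\ell^{-2}$. By assumption, $y(x)\le C\Lambda$. Harnack's inequality gives $y\le C\Lambda$ on $B(x,2r)$ with $r=\ell\Lambda^{1/2}$. The interior gradient estimate then gives $|\nabla y|\le C(\Lambda/r+r\ell^{-2})\le C\Lambda^{1/2}/\ell$ on $B(x,r)$.\qed

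\subsection{A trial law that respects the hard cores}\label{a:trial}

\paragraph{Construction.}
Let $R$ be a large constant. Choose a maximal $2AR\ell$-separated set in $\Omega$, and partition $\Omega$ into its Voronoi cells $D$. Each $D$ lies in a ball $B_D$ of radius $2AR\ell$ about its centre. By (H1), it contains a ball $B'_D$ of radius $R\ell$. The balls $3B_D$ have bounded overlap.

In $\frac12B'_D$, take the sites of a cubic lattice of mesh $(A+2)\ell$. There are at least $cR^3$ of them. By (H3), at most $CR^2$ lie within $(A+1)\ell$ of $K$, and we discard these. Call the ball of radius $\ell$ about a remaining site a \emph{slot}. Any configuration whose ions lie in distinct slots is admissible.

By Lemma~\ref{l:mf}(c), $\sum_z(\mu_z(D)/\ell+2)\le CR^{5/2}$. We fix $R$, depending only on $A$, so that every $D$ contains at least this many slots.

For each valence, put $N_z=n_z/\ell$, and lay intervals of lengths $\mu_z(D)/\ell$ end to end to fill $[0,N_z]$. Let $\alpha_{kD}$ be the length of the intersection of $[k-1,k]$ with the interval of $D$. For each $D$, at most $\mu_z(D)/\ell+2$ of these numbers are nonzero. We can therefore give each triple $(z,k,D)$ with $\alpha_{kD}>0$ its own slot in $D$.

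Independently of the others, the $k$th ion of valence $z$ chooses $D$ with probability $\alpha_{kD}$, and then a uniform point in its slot. Finally, we permute the labels at random within each valence. This defines $\PP'$.

\paragraph{Entropy.}
Different $k$ use disjoint slots, so the random permutation divides the density by $\prod_zN_z!$. Using $N_z^{N_z}\le e^{N_z}N_z!$ and $\alpha_{kD}\le\mu_z(D)/\ell\le C\ell^2\sup_Dp_z$, we obtain
\begin{equation}\label{e:trialH}
\ell H(\PP'|\QQ)\le C\ell N+\sum_{z,D}\mu_z(D)\ln\frac{\sup_Dp_z}{\inf_Dp_z}.
\end{equation}

Let $m=\sup_{2B_D}p_z$. On $2B_D$, the function $\ln(m/p_z)$ is nonnegative and its Laplacian is $O(\ell^{-2})$. Harnack's inequality gives
\[
\ln\frac m{\inf_Dp_z}\le C\Big(1+\ln\frac m{\sup_Dp_z}\Big)\le\frac{Cm}{\sup_Dp_z}.
\]
Each term of the sum in \eqref{e:trialH} is thus at most $C\ell^3m$. We apply the mean value inequality to $\ln p_z$, then Jensen's inequality, then Poincar\'e's inequality to $\sqrt{p_z}$:
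\[
\ell^3m\le C\int_{3B_D}p_z\le C\mu_z(B'_D)+C\ell^2\int_{3B_D}p_z|\nabla\phi|^2 .
\]
Lemma~\ref{l:mf}(a), with $g(t)=\zeta_ze^{-zt}$ restricted to the range of $\phi$, and Lemma~\ref{l:mf}(b) give $\int_Xp_z|\nabla\phi|^2\le C|\Omega|\ell^{-2}$. Summing over $D$ and $z$ yields $\ell H(\PP'|\QQ)\le C|\Omega|$.

\paragraph{Energy.}
The function $\psi$ is unchanged by the permutation of labels. By independence,
\[
\E'\|\nabla\psi\|^2\le\|\nabla\E'\psi\|^2+CN\ell^2\|\nabla G*\kappa\|^2\le\|\nabla\E'\psi\|^2+C|\Omega| .
\]
We have $\E'\psi=G*\sum_D\sigma_D$, where $\sigma_D$ is the mean of $\ell\sum_{x_j\in D}z_j\kappa_j$, minus $\sigma\one_D$. Each $\sigma_D$ has integral zero and is supported in $2B_D$. It satisfies $|\sigma_D|\le C\ell^{-2}$ and $\int|\sigma_D|\le C\sum_z\mu_z(D)$. Poincar\'e's inequality on the balls $2B_D$ and duality give
\[
\|\nabla\E'\psi\|^2\le C\ell^2\sum_D\|\sigma_D\|^2\le C|\Omega| .
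\]
This completes the proof of Lemma~\ref{l:energy}.\qed

\subsection{An inequality for Boltzmann weights}\label{a:tilt}

We prove \eqref{e:tilt}. Let $\nu$ be a probability measure, $t$ a bounded function, $b=\beta(t)$, and $\lambda\propto e^{-zt}\nu$ a probability measure. Put $\Delta=z(\nu(b)-\lambda(b))$. Changing the signs of $z$ and $t$ if needed, we may assume $1\le z\le A$.

Let $\lambda'\propto e^{-zb}\nu$. The density of $\lambda$ with respect to $\lambda'$ is nonincreasing in $t$, so $\lambda(b)\le\lambda'(b)$. Therefore
\[
\Delta\ge\nu(b)-\lambda'(b)=-\frac{\operatorname{Cov}_\nu(b,e^{-zb})}{\nu(e^{-zb})}\ge e^{-2A}\operatorname{Var}_\nu(b).
\]
This is the first bound.

Chebyshev's inequality also gives $\lambda(b_+)\le\nu(b_+)$. Since $|b|=2b_+-b$, it follows that $\lambda(|b|)\le\nu(|b|)+\Delta$. Let $\nu'$ be the restriction of $\nu$ to $\{|t|<1\}$. On that set, $\lambda=ke^{-zb}\nu'$ for a constant $k$. Hence
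\[
|\lambda-k\nu'|_{\rm TV}\le C\lambda(|b|),\qquad|\nu-\nu'|_{\rm TV}\le\nu(|b|).
\]
Comparing total masses shows that $|k-1|\,\nu'(1)$ is at most the sum of these two bounds. Thus $|\lambda-\nu|_{\rm TV}\le C(\Delta+\nu(|b|))$.\qed

\subsection{Potentials of line charges}\label{a:line}

We prove \eqref{e:line}. On each component of $\gamma$, we have $|\gamma(s)-\gamma(s')|=|s-s'|+O(|s-s'|^2)$ for $|s-s'|\le c$. The kernel $(G*\kappa*\kappa)(\gamma(s)-\gamma(s'))$ is therefore $|s-s'|^{-1}+O(1)$ for $2\ell\le|s-s'|\le c$. It is $O(1/\ell)$ for closer pairs and bounded for all other pairs. Integration against $k(s)k'(s')$ gives the first relation. The endpoints contribute $O(1)$, because the logarithm is integrable.

For the second relation, write
\[
G*(f+\xi_\ell)=(G-G*\kappa)*f+G*\kappa*(f+\xi\,ds).
\]
The first term is $O(\ell^2\sup|f|)=O(1)$. By (H5) and $|\nabla G*\kappa|\le C(|x|+\ell)^{-2}$, the second is bounded by $C\ell\int_\gamma(|x-\gamma(s)|+\ell)^{-2}ds\le C$.

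The lower bound on $G*q_\ell$ follows from $G\ge-C$. For the upper bound we may assume that $r$ is small. Let $\gamma(s)$ be a point of $\gamma$ nearest to $x$. The points with $|s'-s|\le4(r+\ell)$ contribute $O(1)$, as do those outside the arc $|s'-s|\le c$. For the remaining points,
\[
|x-\gamma(s')|\ge|s'-s|-C|s'-s|^2-r .
\]
Since $q\le q_*$, they contribute at most $2q_*\ln(1/(r+\ell))+C$.\qed

\end{document}
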